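\documentclass[reqno]{amsart}
\usepackage{amssymb,mathtools}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cV}{\mathcal V}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Global minimizers of shallow networks on noisy clusters]
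{Exact value and geometric structure of global $\cL^2$ cost minima
for shallow ReLU networks on noisy clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we determine the global minimum of the $\cL^2$ cost of shallow
ReLU networks on a mixture of $Q$ nearly orthogonal Gaussian clusters, as
$Q\to\infty$, for every width and with no restriction on the weights. For one-hot
labels, the formula holds at all noise levels $\delta$. For arbitrary bounded
labels, it holds above and throughout the critical window around
$\delta=(2\log Q)^{-1/2}$, in which the clusters become distinguishable. The
minimization decouples: every cluster receives zero, one or two neurons of its
own. For balanced one-hot labels at $\delta=(2\log Q)^{-1/2}$, the minimal squared
cost tends to $1-1/\pi$ at width $Q$, and reaches the Bayes value $1/2$ only at
width $(2-o(1))Q$. In the critical window, we prove that every approximate
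minimizer is close to an explicit network of this form, and that its neurons can
be counted by their alignment with the cluster means if its weights are
polynomially bounded.
\end{abstract}

\maketitle

\section{Introduction}

A neural network trained on a large amount of noisy data cannot reach zero cost.
Two basic questions are then how small the cost can be made at a given width, and
what the minimizers look like. For linear networks, the answers follow from a
singular value decomposition \cite{BH89}. For ReLU networks, one can construct
upper bounds and critical points, but a matching lower bound has to exclude every
way in which the neurons might cooperate, including cancellations between
arbitrarily large weights.

Chen and Mu\~noz Ewald \cite{CE23} studied these questions for data consisting of
$Q$ clusters. They constructed a shallow network whose cost is of the order of the
noise-to-signal ratio, and an exact local minimum when all layers have dimension
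$Q$. In both, the ReLU acts linearly on the span of the cluster means. They
identified the remaining problem as that of finding the best truncation of the
data by the ReLU, and compared their bound with training runs on Gaussian mixtures.

We solve this problem for Gaussian mixtures with many nearly orthogonal clusters.
To describe the answer, take $Q$ equally likely clusters with orthonormal means,
standard deviation $\delta$, and one-hot labels. The local minimum of \cite{CE23}
has squared cost $Q\delta^2/(1+Q\delta^2)$, which tends to the trivial value $1$
as soon as $\delta\gg Q^{-1/2}$. The global minimum is instead governed by
\begin{equation*}
 s=\frac1\delta-\sqrt{2\log Q}.
\end{equation*}
With $g$ a standard normal variable, let
\begin{equation}\label{eq-G}
 G_0:=0,\qquad
 G_1(s):=\frac{(\E (g+s)_+)^2}{\E (g+s)_+^2},\qquad
 G_2(s):=\mathbb P(g+s>0).
\end{equation}
We prove that, uniformly in $\delta$ and in the width $n=\alpha Q$, the infimum of
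the squared cost is
\begin{equation}\label{eq-onehot}
 o(1)+\begin{cases}
 1-\alpha G_1(s), & 0\le\alpha\le1,\\
 1-(2-\alpha)G_1(s)-(\alpha-1)G_2(s), & 1\le\alpha\le2,\\
 1-G_2(s), & \alpha\ge2 .
 \end{cases}
\end{equation}
The last line is also the Bayes cost, that is, the minimum over all functions.

In Theorem \ref{thm-min}, we obtain such a formula for arbitrary bounded labels in
any output dimension, unequal cluster weights, and nearly orthogonal means. It
applies, for instance, to two classes which are unions of $Q/2$ clusters each.
A single neuron then interpolates the labels at orthonormal means, but for bounded
$s$, no network of width $o(Q)$ improves on a constant by more than $o(1)$.

In Theorem \ref{thm-structure}, we show that for bounded $s$, every approximate
minimizer is close to a sum of ramps and steps, each of which detects one cluster.
In Theorem \ref{thm-neurons}, we show that if the weights are polynomially bounded,
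these are computed by neurons which point along the cluster means.

The main work is the lower bound. The Hermite coefficients of a network lie in the
spans of the tensor powers of its $n$ weight vectors. We prove two inequalities for
such spans which do not depend on how ill-conditioned they are. The first
distributes the $n$ dimensions among the clusters. The second bounds the Laplacian
outside a small number of dimensions. Together with the homogeneity of the ReLU,
they imply that on a cluster which receives one dimension, the network
asymptotically solves a differential equation whose only admissible solutions are
ramps.

Finally, we state the limits of these results. They concern the population cost,
which is the limit of infinite sample size, and they hold up to an additive error
which vanishes as $Q\to\infty$. They do not give the rate at which the cost tends
to zero for small noise, and we make no claim about gradient descent.

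\subsection{Related work}
Exact global minima at finite width are known for linear networks \cite{BH89},
for quadratic activations \cite{GMMM19}, and for certain two-layer autoencoders of
Gaussian data \cite{SKHM23}. The closest problem for other activations is that of
\c{S}im\c{s}ek et al.\ \cite{SBGB23}, who fit an orthogonal teacher by a narrower
student. They determine the optimum for one neuron. For several erf neurons, they
optimize within a family of critical points and conjecture a formula for the
optimal error. We are not aware of an earlier determination of the nonzero global
minimum of ReLU networks, at all widths, for a classification problem with many
clusters.

Hong and Ling \cite{HL24} give conditions on the dimension, sample size and noise
under which shallow networks exhibit neural collapse on a finite sample from a
Gaussian mixture. The law of robustness \cite{BLN21}, proved up to a logarithm for
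ReLU networks with arbitrary weights in \cite{Shm26}, also asks for about one
neuron per data point. It concerns the order of the Lipschitz constant for random
labels, whereas we compute the exact cost under noise for every labeling.
Features represented by one or by two dedicated neurons were observed numerically
in \cite{JSH22}, and specialization of neurons to clusters under gradient flow is
studied in \cite{ABKB26}.

Several of our ingredients have a history. The threshold $\delta\sqrt{2\log Q}$
in the upper bound is the universal threshold of Donoho and Johnstone \cite{DJ94},
and Lemma \ref{lem-below} is a truncated second moment argument of the kind used in
sparse detection \cite{Ing97}. Bounding the number of summands by the dimension of
a space of derivatives is Sylvester's catalecticant method, see \cite{NW97} for its
use in complexity theory. We need a version which is stable under approximation
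and loses no constant factor. One step in its proof, that conditioning a symmetric
tensor on a product outcome leaves an almost product tensor, is taken from
Renner's exponential de Finetti theorem \cite{Ren07}.

\subsection{Related work by Chen and Mu\~noz Ewald}
The truncation map of \cite{CE23} is used in \cite{CE25} to construct global
minimizers of deep networks for separated clusters and sequentially linearly
separable data. Global minimality is automatic there, because the cost is zero.
Our clusters overlap, and in the critical window the minimal cost stays bounded
away from zero.

\subsection{Outline of paper}
Section \ref{sec-model} defines the model. Section \ref{sec-results} contains the
construction, Theorems \ref{thm-min}, \ref{thm-structure} and \ref{thm-neurons},
and their consequences. The three theorems are proved in Sections \ref{sec-prf-min},
\ref{sec-prf-structure} and \ref{sec-prf-neurons}, respectively.

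\section{Definition of the mathematical model}\label{sec-model}

Let $\sigma(u)=u_+=\max\{u,0\}$ act component-wise. A network of width $n$ is a map
\begin{equation*}
 f:\R^M\to\R^D,\qquad f(x)=W_2\,\sigma(W_1x+b_1)+b_2,
\end{equation*}
with arbitrary $W_1\in\R^{n\times M}$, $W_2\in\R^{D\times n}$, $b_1\in\R^n$ and
$b_2\in\R^D$. By homogeneity of $\sigma$, we may write it as
\begin{equation}\label{eq-net}
 f(x)=A_0+\sum_{i=1}^nA_i\,\sigma(\ip{w_i}{x}+\beta_i),
 \qquad |w_i|=1,\quad A_i\in\R^D .
\end{equation}

The data consist of $Q$ clusters. The $j$-th cluster has probability $\pi_j$, a mean
$v_j\in\R^M$ with $|v_j|=1$, and a label $y_j\in\R^D$ with $|y_j|\le1$. Different
clusters may have the same label. Its inputs are $v_j+\delta\xi$, where $\xi$ is
standard normal in $\R^M$. The cost is given by
\begin{equation*}
 \cC[f]^2:=\sum_{j=1}^Q\pi_j\,\cC_j[f]^2,\qquad
 \cC_j[f]^2:=\E|f(v_j+\delta\xi)-y_j|^2 .
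\end{equation*}
For each network, this is the large sample limit of the cost in \cite{CE23}. We let
$\cC_n$ be the infimum of $\cC[f]$ over networks of width $n$, and $\cC_{\rm Bayes}$
the infimum over all measurable $f$. Both are invariant under invertible affine maps
of the input space, so that a common nondegenerate covariance matrix can be reduced
to this case by whitening. We write $\|\cdot\|_\mu$ for the $L^2$ norm with respect
to the input distribution $\mu$.

Next, we define
\begin{equation*}
 \theta:=\sqrt{2\log Q},\qquad s:=\frac1\delta-\theta,\qquad
 \kappa:=\max_{j\ne l}|\ip{v_j}{v_l}| .
\end{equation*}
All quantities, including $M$, $D$, $n$ and $\delta$, may depend on $Q$, and all
limits are taken as $Q\to\infty$. We always assume that, for a fixed $K$,
\begin{equation}\tag{A1}\label{A1}
 K^{-1}\le Q\pi_j\le K\quad\text{for all }j,\qquad \kappa\log Q\to0 .
\end{equation}
The second condition holds for orthonormal means. It holds with high probability
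for independent uniform means on the sphere if $M/\log^3Q\to\infty$, so $Q$ may be
much larger than $M$. For general labels, we also assume that the noise is not far
below the critical level:
\begin{equation}\tag{A2}\label{A2}
 s\le10^{-5}\,\theta\quad\text{for large }Q,\qquad \kappa\, e^{s_+^2}\log Q\to0 .
\end{equation}
This follows from \eqref{A1} whenever $s$ is bounded above. The \emph{critical
window} is the regime in which $s$ is bounded.

\section{Statement of Main Results}\label{sec-results}

\subsection{Global minimum of the cost function}
We begin with the construction. Let $\omega_0(s):=G_2(s)$ and
$\omega_p(s):=\E(g+s)_+^p$ for $p=1,2$, and define the profiles
\begin{equation*}
 \varphi_0:=0,\qquad
 \varphi_1(u):=\frac{\omega_1(s)}{\omega_2(s)}\,u_+,\qquad
 \varphi_2(u):=\one_{u>0}.
\end{equation*}
The ramp $\varphi_1$ uses one neuron. The step $\varphi_2$ uses two, as the limit of
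$\sigma(Ru)-\sigma(Ru-1)$ for $R\to\infty$. With $G_d$ as in \eqref{eq-G},
\begin{equation}\label{eq-phi}
 \E\varphi_d(g+s)=\E\varphi_d(g+s)^2=G_d(s),\qquad d=0,1,2 .
\end{equation}
An \emph{allocation} is a vector $d\in\{0,1,2\}^Q$, and its size is $|d|:=\sum_jd_j$.
Given an allocation and a default output $c\in\R^D$, we let
\begin{align}
 f_{c,d}(x)&:=c+\sum_{j=1}^Q(y_j-c)\,
   \varphi_{d_j}\Big(\frac{\ip{v_j}{x}-\kappa}{\delta}-\theta\Big),\label{eq-fcd}\\
 \cE(c,d)&:=\sum_{j=1}^Q\pi_j\,|y_j-c|^2\,\big(1-G_{d_j}(s)\big),\qquad
 \cE_n:=\min_{c,\ |d|\le n}\cE(c,d).\nonumber
\end{align}
The minimum is attained with $|c|\le1$.

\begin{theorem}\label{thm-min}
Assume \eqref{A1}, and assume either \eqref{A2} or that the labels are mutually
orthogonal. Then
\begin{equation*}
 \sup_{n\ge0}\big|\cC_n^2-\cE_n\big|\to0
 \qquad\text{and}\qquad
 \cC_{\rm Bayes}^2-\cE_{2Q}\to0 .
\end{equation*}
\end{theorem}

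To evaluate $\cE_n$, we note that $G_1$ increases strictly from $0$ to $1$, and that
\begin{equation}\label{eq-concave}
 G_1<G_2<2G_1 .
\end{equation}
Indeed, $\omega_1'=\omega_0$ and $\omega_2'=2\omega_1$, so the Cauchy--Schwarz
inequality $\omega_1^2<\omega_0\omega_2$ gives both $G_1'>0$ and $G_1<G_2$. The ratio
$\omega_1/\omega_0$ is the mean of $g+s$ conditioned to be positive, and increases
strictly with $s$. Hence
$\omega_2=2\int_{-\infty}^s\omega_1<2\omega_1^2/\omega_0$, which is $G_2<2G_1$.
For fixed $c$, the optimal allocation therefore selects the $n$ largest of the $2Q$
gains $\pi_j|y_j-c|^2G_1$ and $\pi_j|y_j-c|^2(G_2-G_1)$.

For orthogonal labels, taking $c=0$ changes the minimum by $O(1/Q)$, and we obtain
\eqref{eq-onehot}. For equally likely clusters, half of them labeled $+1$ and half
$-1$, and for $n=\alpha Q\le Q/2$, we obtain under \eqref{A2} that
\begin{equation*}
 \cC_n^2=\frac{1-2\alpha G_1(s)}{1-\alpha G_1(s)}+o(1).
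\end{equation*}
Here the optimal allocation breaks the symmetry, and gives all neurons to one class.

\begin{remark}
The constant in \eqref{A2} is not optimized, but some such condition is necessary.
In the last example, take orthonormal means and $1/\delta\ge1.5\,\theta$. One ramp in
the direction $(v_j+v_l)/\sqrt2$, with threshold $\delta\theta$, then detects two
clusters of the same class. The cost thus tends to $0$ at width $Q/4$, while
$\cE_{Q/4}\to2/3$.
\end{remark}

\subsection{Geometric structure of minimizers}
In the critical window, the construction \eqref{eq-fcd} accounts for all minimizers.
We state this for approximate minimizers, since the infimum need not be attained.

\begin{theorem}\label{thm-structure}
Assume \eqref{A1}, and that $s$ is bounded. Let $f$ be a network of width $n$ with
$\cC[f]^2\le\cC_n^2+o(1)$. Then there are $c\in\R^D$ and an allocation $d$ with
$|d|\le n$ such that
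\begin{equation*}
 \cE(c,d)\le\cE_n+o(1)\qquad\text{and}\qquad\|f-f_{c,d}\|_\mu\to0 .
\end{equation*}
\end{theorem}

Under a bound on the weights, the allocation can be read off from $W_1$.

\begin{theorem}\label{thm-neurons}
In Theorem \ref{thm-structure}, assume in addition that $n\le2Q$, and that
$|A_i|\le Q^{C_1}$ in \eqref{eq-net} for $1\le i\le n$ and a fixed $C_1$. Fix
$\eta\in(0,\frac14)$, and let $n_j$ be the number of neurons with
$|\ip{w_i}{v_j}|>1-\eta$. Then the conclusion holds with $d_j=\min\{n_j,2\}$.
\end{theorem}

For one-hot labels and $n\le 2Q$, \eqref{eq-concave} forces $|d|=n-o(Q)$. Thus all
but $o(Q)$ of the neurons are nearly parallel to a cluster mean.

\subsection{The optimal truncation in the case \texorpdfstring{$M=Q$}{M=Q}}
Let $n=M=D=Q$, as in \cite[Section 3.4]{CE23}, with orthonormal means, equally likely
clusters, one-hot labels, and bounded $s$. By \eqref{eq-concave}, a nearly optimal
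pair $(c,d)$ has $c\to0$, and $d_j=1$ for all but $o(Q)$ clusters. By Theorem
\ref{thm-structure}, the minimizer is therefore unique up to $o(1)$ in $L^2(\mu)$,
and is given by
\begin{equation*}
 W_1=[v_1\cdots v_Q]^T,\quad b_1=-\delta\theta\,(1,\dots,1)^T,\quad
 W_2=\frac{\omega_1(s)}{\delta\,\omega_2(s)}\,\one_{Q\times Q},\quad b_2=0 .
\end{equation*}
Its truncation map $x\mapsto W_1^{-1}(\sigma(W_1x+b_1)-b_1)$ is the nearest point
projection onto the cone which is spanned by the means and has its apex at
$\delta\theta\sum_jv_j$. At the local minimum of \cite{CE23}, all data lie inside
the truncation cone. At the global minimum, almost all data lie outside, and all
but a vanishing fraction of each cluster is projected onto one edge.

For unequal classes, the optimum may discard classes altogether. At $s=0$, we have
$G_1=1/\pi$ and $G_2=1/2$, so that $2(G_2-G_1)>G_1$. If half of the classes are twice
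as likely as the others, the optimal allocation at width $Q$ gives two neurons to
each frequent class, and none to the rare ones.

\section{Proof of Theorem \ref{thm-min}}\label{sec-prf-min}

We rescale the inputs by $a:=1/\delta=\theta+s$. Cluster $j$ then has the law
$N(av_j,\one)$, with expectation $\E_j$. We keep the notation $\mu$ and
\eqref{eq-net} for the rescaled objects, and put $w_{ij}:=\ip{w_i}{v_j}$. The
standard Gaussian measures on $\R^M$ and $\R$ are $\gamma$ and $\nu$. Inequalities are
asserted for large $Q$, constants $C$ are independent of $Q$, and \emph{almost all
$j$} means all but $o(Q)$. It suffices to prove each claim along a subsequence of any
given sequence. We may thus fix widths $n=n(Q)$, and assume that
$s\to s_*\in[-\infty,\infty]$.

\subsection{Upper bound}
If $s_*=-\infty$, then $G_1,G_2\to0$, and a constant network has squared cost
$\cE_n+o(1)$. Let $s_*>-\infty$, so that
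$0\le\varphi_d(u)\le\bar\varphi(u):=C(1+u)\one_{u>0}$. On cluster $j$, the argument of
the term $l\ne j$ in \eqref{eq-fcd} is at most $g_l-\theta$, where
$g_l:=\ip{v_l}{\xi}$. For $l\ne l'$, the density of $(g_l,g_{l'})$ at $(u,u')$ is at
most $\exp(-\frac{u^2+u'^2}{2(1+\kappa)})$. Since $e^{-\theta^2/2}=1/Q$ and
$\kappa\theta^2\to0$,
\begin{equation*}
 \E\bar\varphi(g_l-\theta)^2\le\frac C{Q\theta},\qquad
 \E\bar\varphi(g_l-\theta)\bar\varphi(g_{l'}-\theta)\le\frac C{(Q\theta)^2}.
\end{equation*}
For bounded $c$, the sum of the terms $l\neq j$ thus has second moment $O(1/\theta)$.
The argument of the $j$-th term is $g_j+s-\kappa a$, and $\kappa a=o(1+s_+)$. Hence
\begin{equation}\label{eq-local}
 \max_j\E_j\big|f_{c,d}-c-(y_j-c)\varphi_{d_j}(g_j+s)\big|^2\to0 .
\end{equation}
By \eqref{eq-phi}, this gives $\cC[f_{c,d}]^2=\cE(c,d)+o(1)$. Since $f_{c,d}$ is a
limit in $L^2(\mu)$ of networks of width $|d|$, we get $\cC_n^2\le\cE_n+o(1)$.

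\subsection{Orthogonal labels at small noise}
Suppose that the labels are orthogonal and $s_*=\infty$. In $L^2$ of the joint law of
the cluster and the input, let $P$ project onto the span of the constant function and
the $n$ neurons, and let $\chi_j$ be the normalized indicator of cluster $j$. Taking
the components of $f$ along the labels gives
\begin{equation*}
 \cC[f]^2\ge\sum_j\pi_j|y_j|^2\,(1-\|P\chi_j\|^2).
\end{equation*}
The numbers $\|P\chi_j\|^2$ lie in $[0,1]$, and their sum is at most $n+1$. As
$G_1\to1$, the right hand side is at least $\cE_n-o(1)$. Moreover, $\cE_{2Q}\to0$.
This proves the theorem in this case. If $s_*<\infty$, then \eqref{A2} holds. We
therefore assume \eqref{A2} from now on.

\subsection{Comparison with a centered Gaussian}
Let $h_k$ be the orthonormal Hermite polynomials of $\nu$. For $f:\R^M\to\R^D$, let
$T_kf:=(k!)^{-1/2}\E_\gamma\nabla^kf\in(\R^M)^{\otimes k}\otimes\R^D$, with derivatives
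in the sense of distributions. Tensors carry the Euclidean norm. We use two classical
inequalities. Nelson's inequality \cite{Nel73} states that, for scalar $f$ and
$0<\rho<1$,
\begin{equation*}
 \sum_k\rho^{2k}|T_kf|^2\le\|f\|^2_{L^{1+\rho^2}(\gamma)} .
\end{equation*}
Kahane's inequality \cite{Kah85} states that, for a centered Gaussian vector $X$ and a
convex function $\Phi$ of polynomial growth on $[0,\infty)$, the expectation
$\E\,\Phi(\sum_j\pi_je^{X_j-\E X_j^2/2})$ does not decrease if the covariance matrix of
$X$ is increased entrywise.

\begin{lemma}\label{lem-bulk}
Let $L:=d\mu/d\gamma=\sum_j\pi_je^{a\ip{v_j}{x}-a^2/2}$. For fixed $q\ge1$ and
$\rho\in(0,1)$, all $k\geq 0$, and all $f\in L^2(\mu;\R^D)$,
\begin{equation*}
 \|1/L\|_{L^q(\gamma)}\le C_q\,e^{s_+^2},\qquad
 |T_kf|\le C_\rho\,\rho^{-k}e^{s_+^2/2}\,\|f\|_\mu .
\end{equation*}
\end{lemma}

\begin{proof}
Let $g_0,\dots,g_Q$ be independent standard normal variables, and
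$L_0:=\sum_j\pi_je^{ag_j-a^2/2}$. We compare $a\ip{v_j}{x}$ with
$a(g_j+\sqrt\kappa\,g_0)$, using $\Phi(u)=(u+\tau)^{-q}$ and $\tau\downarrow0$. This
gives
\begin{equation*}
 \E_\gamma L^{-q}\le e^{q(q+1)\kappa a^2/2}\,\E L_0^{-q}\le2\,\E L_0^{-q}.
\end{equation*}
The variables $e^{ag_j-a^2/2}\one_{g_j\le\theta-1}$ have mean
$p:=\mathbb P(g>s+1)\ge e^{-(s+1)^2/2}/(C\theta)$, and are bounded by
$Qe^{1/2-\theta-(s+1)^2/2}$. Chernoff's bound yields
\begin{equation*}
 \mathbb P\big(L_0\le p/(2K)\big)\le\exp\big(-e^\theta/(C\theta)\big),
\end{equation*}
which is smaller than every power of $1/Q$. By Jensen's inequality,
$\E L_0^{-2q}\le e^{q(2q+1)a^2}=Q^{O(1)}$. Thus $\E L_0^{-q}\le(2K/p)^q+o(1)$ by the
Cauchy--Schwarz inequality, and $1/p\le Ce^{s_+^2}$ proves the first bound. For scalar
$f$, H\"older's inequality gives
$\|f\|^2_{L^{1+\rho^2}(\gamma)}\le\|f\|_\mu^2\|1/L\|_{L^q(\gamma)}$ with
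$q=\frac{1+\rho^2}{1-\rho^2}$. We apply Nelson's inequality and sum over the components
of $f$.
\end{proof}

The binomial formula for Hermite polynomials gives
$B_k:=\E h_k(a+g)^2=\sum_i\binom ki a^{2i}/i!$. Since $a^{2i}/i!\le5^ie^{a^2/5}$,
\begin{equation}\label{eq-Bk}
 B_k\le(1+a^2)^k\qquad\text{and}\qquad B_k\le6^ke^{a^2/5}.
\end{equation}

For the lower bound, we may assume that $\cC[f]\le2$, so that $\|f\|_\mu\le3$. We put
$c:=\E_\gamma f$, and write $y_j-c=r_j\hat y_j$ with $r_j\ge0$ and $|\hat y_j|=1$. If
$s_*<\infty$, then $c$ and the $r_j$ are bounded, by Lemma \ref{lem-bulk}. We define
\begin{equation*}
 F_j(u):=\E_j\big[\ip{\hat y_j}{f(x)-c}\,\big|\,\ip{v_j}{x}=u\big].
\end{equation*}
This conditional expectation is the same under $\gamma$. By Jensen's inequality,
\begin{equation}\label{eq-jensen}
 \cC_j[f]\ge\|F_j(a+\cdot)-r_j\|_{L^2(\nu)} .
\end{equation}
The next lemma shows that $F_j$ vanishes below the threshold $\theta$. It does not
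require $f$ to be a network.

\begin{lemma}\label{lem-below}
Let $s_*<\infty$, and let $I$ be a bounded interval with $\sup I<-s_*$. Then
$\sum_j\pi_j\big|\int_IF_j(a+z)\,d\nu(z)\big|\to0$.
\end{lemma}

\begin{proof}
Let $\psi(u):=e^{au-a^2/2}\one_I(u-a)$, with Hermite coefficients $\psi_k$. For
suitable signs, the sum equals $\E_\gamma\ip f\Psi$, where
\begin{equation*}
 \Psi(x):=\sum_j\pm\,\pi_j\hat y_j\big(\psi(\ip{v_j}{x})-\psi_0\big).
\end{equation*}
We have $u\le\theta-\tau$ on the support of $\psi$, for a fixed $\tau>0$. Hence
$\|\psi\|_{L^2(\nu)}^2\le\sup\psi\le e^{(\theta-\tau)^2/2}=o(Q)$. Moreover,
$\psi_k^2\le B_k$. Since
$\E_\gamma h_k(\ip{v_j}x)h_{k'}(\ip{v_l}x)=\one_{k=k'}\ip{v_j}{v_l}^k$,
\begin{equation*}
 \E_\gamma|\Psi|^2\le\frac KQ\|\psi\|_{L^2(\nu)}^2+\sum_{k\ge1}\kappa^k(1+a^2)^k\to0 .
\end{equation*}
Finally, $|\Psi|\le L+1$, so that Lemma \ref{lem-bulk} gives
\begin{equation*}
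 (\E_\gamma\ip f\Psi)^2\le9\,\E_\gamma\frac{|\Psi|^2}L
 \le9\,\|\Psi\|_{L^2(\gamma)}\,\|1+1/L\|_{L^2(\gamma)}\to0 .\qedhere
\end{equation*}
\end{proof}

\subsection{Two inequalities for spans of tensor powers}
Let $m:=\lfloor\frac1{20}\log Q\rfloor$. For a Hilbert space $\cH$ and
$T\in(\R^M)^{\otimes l}\otimes\cH$, we write $\ip T{v^{\otimes l}}\in\cH$ for the
contraction of the first $l$ slots. The Gram matrix of the $v_j^{\otimes l}$ has norm
at most $1+Q\kappa^l$, and so
\begin{equation}\label{eq-bessel}
 \sum_j|\ip T{v_j^{\otimes l}}|^2\le(1+Q\kappa^l)\,|T|^2 .
\end{equation}
For $l\ge m$, the factor is at most $2$, because $\kappa\to0$.

\begin{lemma}\label{lem-count}
Let $\chi_1,\dots,\chi_n\in\cH$ and $V:=\spn\{w_i^{\otimes2m}\otimes\chi_i\}$. Let $d_j$
be the number of singular values larger than $2^{-m/10}$ of the map $V\to\cH$,
$T\mapsto\ip T{v_j^{\otimes2m}}$. Then $\sum_jd_j\le(1+o(1))\,n$, where $o(1)$ depends
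only on $Q$ and $\kappa$.
\end{lemma}

\begin{proof}
For a set $U$ of slots, let $P_{j,U}$ project onto $v_j^\perp$ in the slots of $U$, and
onto $v_j$ in the other slots. On $(\R^M)^{\otimes m}\otimes\cH$, we define the
orthoprojector $\Pi_j:=\sum_{|U|\le m/4}P_{j,U}$. Two sets of size at most $m/4$ miss at
least $m/2$ slots, so $\|\Pi_j\Pi_l\|\le4^m\kappa^{m/2}$ for $j\ne l$. The norm of
$\sum_j\Pi_j$ equals that of the block matrix $(\Pi_j\Pi_l)_{j,l}$. Therefore,
\begin{equation}\label{eq-sumPi}
 \Big\|\sum_j\Pi_j\Big\|\le1+Q\,4^m\kappa^{m/2}=1+o(1).
\end{equation}

For $T\in V$, the contraction $T':=\ip T{v_j^{\otimes m}}$ lies in
$V':=\spn\{w_i^{\otimes m}\otimes\chi_i\}$, a space which does not depend on $j$. Since
$T$ is symmetric in its $2m$ slots, $|P_{j,U}T|$ depends only on $|U|$. Among the sets
of size $l$, the fraction contained in the last $m$ slots is
$\binom ml/\binom{2m}l\le2^{-l}$. Consequently,
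\begin{equation*}
 |(1-\Pi_j)T'|^2\le2^{-m/4}|T|^2 .
\end{equation*}
On a $d_j$-dimensional subspace of $V$, we have
$|T'|\ge|\ip T{v_j^{\otimes2m}}|\ge2^{-m/10}|T|$. Its image is a $d_j$-dimensional
subspace of $V'$ on which $|(1-\Pi_j)T'|^2\le2^{-m/20}|T'|^2$. Thus
$\tr(P_{V'}\Pi_j)\ge(1-2^{-m/20})\,d_j$, where $P_{V'}$ is the orthoprojector onto $V'$.
We sum over $j$, and use \eqref{eq-sumPi} and $\dim V'\le n$.
\end{proof}

The second inequality concerns the action of the Laplacian on Hermite coefficients.

\begin{lemma}\label{lem-trace}
Let $V_l:=\spn\{w_i^{\otimes l}\}$ and $l\ge2$. The trace over two slots maps $V_l$ to
$V_{l-2}$ and $w_i^{\otimes l}$ to $w_i^{\otimes(l-2)}$. The sum of its singular values
on $V_l$ is at most $n$.
\end{lemma}

\begin{proof}
The first claim follows from $|w_i|=1$. Let $D_{p,l}:V_l\to V_{l-1}$ contract one slot
with the $p$-th basis vector of $\R^M$. Since $\sum_p|D_{p,l}T|^2=|T|^2$, the
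Hilbert--Schmidt norms satisfy $\sum_p\|D_{p,l}\|_{HS}^2=\dim V_l\le n$. The map in
question is $\sum_pD_{p,l-1}D_{p,l}$. Its trace norm is at most
$\sum_p\|D_{p,l-1}\|_{HS}\|D_{p,l}\|_{HS}\le n$.
\end{proof}

\subsection{Construction of the allocation}
Now let $f$ be a network \eqref{eq-net} of width $n\le2Q$. We fix
$\eps\in(0,10^{-4}]$ such that $s\le\eps\theta/10$. By \eqref{A2}, $\eps=10^{-4}$ is
allowed; smaller values are needed only in Section \ref{sec-prf-neurons}. With
$k_1:=\lceil\frac2\eps\log Q\rceil$, we use the integer intervals
\begin{equation*}
 J_0:=[4m,k_1],\qquad J_1:=[4m,k_1+2],\qquad J_2:=[4m-1,k_1+3].
\end{equation*}
Lemma \ref{lem-bulk} with $\rho=e^{-\eps^2/10}$ gives
\begin{equation}\label{eq-Tk}
 |T_kf|\le Ce^{\eps^2k/10}Q^{\eps^2/100}\ \text{ for all }k,\qquad
 |T_kf|\le Q^{\eps/4}\ \text{ for }k\le k_1+3 .
\end{equation}

Let $\sigma_k(\beta):=\E\,\sigma(g+\beta)h_k(g)$, so that
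$T_kf=\sum_i\sigma_k(\beta_i)\,w_i^{\otimes k}\otimes A_i$ for $k\ge1$. In terms of
Hermite coefficients, the identity $(u+\beta)\sigma'(u+\beta)=\sigma(u+\beta)$ reads
\begin{equation}\label{eq-euler}
 (k-1)\sigma_k(\beta)+\beta\sqrt{k+1}\,\sigma_{k+1}(\beta)
 +\sqrt{(k+1)(k+2)}\,\sigma_{k+2}(\beta)=0 .
\end{equation}
We expand $F_j=\sum_{k\ge1}t^j_kh_k$, where
$t^j_k=\ip{T_kf}{v_j^{\otimes k}\otimes\hat y_j}$. For $\lambda\in\R^n$, we put
\begin{equation*}
 S_{k,l}(\lambda):=\sum_i\lambda_i\,\sigma_k(\beta_i)\,w_i^{\otimes l},\qquad
 N(\lambda)^2:=\sum_{k\in J_2}|S_{k,k-m}(\lambda)|^2 .
\end{equation*}
Let $\lambda^j_i:=\ip{\hat y_j}{A_i}\,w_{ij}^m$. Then $S_{k,k-m}(\lambda^j)$ is the
contraction of $T_kf$ with $v_j^{\otimes m}$ and $\hat y_j$, and $t^j_k$ is its
contraction with $v_j^{\otimes(k-m)}$. By \eqref{eq-bessel} and \eqref{eq-Tk},
$\sum_jN(\lambda^j)^2\le2|J_2|Q^{\eps/2}$. Hence, for almost all $j$,
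\begin{equation}\label{eq-reg1}
 \|t^j\|_{\ell^2(J_2)}\le N(\lambda^j)\le Q^{-1/2+\eps}.
\end{equation}

The low degree part $F_j^<:=\sum_{k<4m}t^j_kh_k$ is negligible. Indeed, \eqref{eq-Bk}
gives $B_k\le Q^{4/5}$ for $k\le4m$. By Minkowski's inequality, \eqref{eq-bessel},
\eqref{eq-Tk}, and Lemma \ref{lem-bulk} with $\rho=\frac12$,
\begin{align*}
 \Big(\frac1Q\sum_j\|F_j^<(a+\cdot)\|_{L^2(\nu)}^2\Big)^{1/2}
 &\le\sum_{1\le k<4m}(Q^{-1/2}+\kappa^{k/2})\,B_k^{1/2}\,|T_kf|\\
 &\le4m\,Q^{-1/10+\eps/4}+Ce^{s_+^2/2}\sum_{k\ge1}\big(4\kappa(1+a^2)\big)^{k/2}.
\end{align*}
This tends to zero by \eqref{A2}. Thus, uniformly over almost all $j$,
\begin{equation}\label{eq-reg2}
 \|F_j^<(a+\cdot)\|_{L^2(\nu)}\to0 .
\end{equation}
We call the clusters which satisfy \eqref{eq-reg1} and \eqref{eq-reg2} \emph{regular}.

\begin{definition}
For $\alpha=(\alpha_0,\alpha_1,\alpha_2)\in\R^3$ and a sequence $t$, let
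\begin{equation*}
 (\cL_\alpha t)_k:=\alpha_0(k-1)t_k+\alpha_1\sqrt{k+1}\,t_{k+1}
 +\alpha_2\sqrt{(k+1)(k+2)}\,t_{k+2}.
\end{equation*}
Cluster $j$ has type $0$ if $|t^j_k|\le Q^{-1/2-2\eps}$ for all $k\in J_0$. It has type
$1$ if there is a unit vector $\alpha$ with $|(\cL_\alpha t^j)_k|\le Q^{-1/2-2\eps}$ for
all $k\in J_0$. Every cluster has type $2$.
\end{definition}

\begin{proposition}\label{prop-alloc}
There is an allocation $d$ with $|d|\le n$ such that almost every cluster $j$ has
type $d_j$.
\end{proposition}

\begin{proof}
For $\lambda\in\R^n$, define
\begin{equation*}
 N'(\lambda)^2:=\sum_{k\in J_1}|S_{k,k-m-2}(\lambda)|^2,\qquad
 \Gamma_j\lambda:=\Big(\sum_i\lambda_i\,\sigma_k(\beta_i)\,w_{ij}^{k-m-2}\Big)_{k\in J_1}.
\end{equation*}
We apply Lemma \ref{lem-count} with
$\chi_i=(\sigma_k(\beta_i)w_i^{\otimes(k-3m-2)})_{k\in J_1}$, and then contract the
remaining slots with $v_j$. Since $2^{-m/10}\le Q^{-30\eps}$, we obtain integers $d_j$
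with $\sum_jd_j\le n+o(Q)$, and subspaces $\Omega_j\subset\ell^2(J_1)$ of dimension at
most $d_j$, such that
\begin{equation}\label{eq-lowrank}
 \dist(\Gamma_j\lambda,\Omega_j)\le Q^{-30\eps}N'(\lambda)
 \qquad\text{for all }\lambda\in\R^n .
\end{equation}
We show that almost every $j$ with $d_j\le1$ has type $d_j$. The claim then follows by
replacing $d_j$ with $\min\{d_j,2\}$, and setting $o(Q)$ entries to zero.

Contracting two slots with $v_j$ shows that
$N'((\lambda_iw_{ij}^2)_i)\le N(\lambda)$. On $J_1$, we have
$t^j=\Gamma_j(\lambda^j_iw_{ij}^2)_i$. By \eqref{eq-lowrank}, a regular cluster with
$d_j=0$ thus has type $0$.

To treat $d_j=1$, let $\cV$ be the Hilbert space of tuples
$(S_{k,k-m}(\lambda))_{k\in J_2}$, with norm $N(\lambda)$. For each $k$, the map of
Lemma \ref{lem-trace} on $V_{k-m}$ has at most $nQ^{-10\eps}$ singular values larger than
$Q^{10\eps}$. Hence, there is a subspace $\cV_0\subset\cV$ of codimension at most
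$|J_2|\,nQ^{-10\eps}$ on which
\begin{equation}\label{eq-V0}
 |S_{k,k-m-2}(\lambda)|\le Q^{10\eps}\,|S_{k,k-m}(\lambda)|\qquad\text{for all }k\in J_2 .
\end{equation}
Let $\Theta_j:\cV_0^\perp\to\ell^2(J_2)$ contract all slots with $v_j$. By
\eqref{eq-bessel}, $\sum_j\|\Theta_j\|_{HS}^2\le2\dim\cV_0^\perp\le Q^{1-9\eps}$. Thus
$\|\Theta_j\|\le Q^{-4\eps}$ for almost all $j$.

Fix such a $j$ which is regular and has $d_j=1$. We project the tuple of $\lambda^j$
orthogonally onto $\cV_0$, and let $\lambda\in\R^n$ represent the result. Then
$N(\lambda)\le Q^{-1/2+\eps}$. Define
\begin{equation*}
 X^0:=\Gamma_j(\lambda_iw_{ij}^2)_i,\qquad
 X^1:=\Gamma_j(\lambda_i\beta_iw_{ij})_i,\qquad
 X^2:=\Gamma_j\lambda .
\end{equation*}
The bound on $\Theta_j$ gives $\|t^j-X^0\|_{\ell^2(J_1)}\le Q^{-1/2-3\eps}$, and
\eqref{eq-euler} gives the exact relation
\begin{equation}\label{eq-three}
 (k-1)X^0_k+\sqrt{k+1}\,X^1_{k+1}+\sqrt{(k+1)(k+2)}\,X^2_{k+2}=0,\qquad k\in J_0 .
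\end{equation}
Each of the three arguments of $\Gamma_j$ has $N'\le Q^{-1/2+12\eps}$. For $X^0$, this
was noted above, and for $X^2$, it follows from \eqref{eq-V0}. For $X^1$, we use
\eqref{eq-euler} at $k-1$ to eliminate the factor $\beta_i$, and find
\begin{equation*}
 \big|S_{k,k-m-2}((\lambda_i\beta_iw_{ij})_i)\big|
 \le\sqrt{k+1}\,\big(|S_{k+1,k-m-1}(\lambda)|+|S_{k-1,k-m-1}(\lambda)|\big).
\end{equation*}
The first term on the right is controlled by \eqref{eq-V0} at $k+1$, and the second
occurs in $N(\lambda)$.

By \eqref{eq-lowrank}, there are $X\in\ell^2(J_1)$ and $\alpha\in\R^3$ with
$\|X^p-\alpha_pX\|\le Q^{-1/2-18\eps}$ for $p=0,1,2$. Then \eqref{eq-three} yields
$|(\cL_\alpha X)_k|\le Ck_1Q^{-1/2-18\eps}$ on $J_0$. If $\alpha\ne0$, let
$\hat\alpha:=\alpha/|\alpha|$. The sequence
$\cL_{\hat\alpha}(\alpha_0X)=(\alpha_0/|\alpha|)\,\cL_\alpha X$ obeys the same bound. If
$\alpha=0$, this is true for any unit vector $\hat\alpha$. Since
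$\|t^j-\alpha_0X\|_{\ell^2(J_1)}\le2Q^{-1/2-3\eps}$, we get
$|(\cL_{\hat\alpha}t^j)_k|\le Ck_1Q^{-1/2-3\eps}$ on $J_0$. Thus $j$ has type $1$.
\end{proof}

\subsection{The limiting differential equation}
For $\alpha\in\R^3$, let
$\cD_\alpha:=\alpha_0(z\partial_z-1)+\alpha_1\partial_z+\alpha_2\partial_z^2$. Weak limits
are taken in $L^2(\nu)$.

\begin{lemma}\label{lem-ode}
Along a subsequence of $Q$, let $j=j(Q)$ be regular clusters for which $\cC_j[f]$ is
bounded.
\begin{enumerate}
\item If they have type $0$, then $r_j$ is bounded, and $F_j(a+\cdot)\to0$ weakly.
\item If they have type $1$, and $F_j(a+\cdot)\to F$ weakly, then $\cD_\alpha F=0$ in the
sense of distributions, for some $\alpha\ne0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\cK$ denote convolution with the density of $N(0,\eps)$, and fix $z\in\R$. The maps
$F\mapsto\cK F(z)$ and $F\mapsto\cK\cD_\alpha F(z)$ are bounded linear functionals on
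$L^2(\nu)$, as one sees by moving the derivatives onto the kernel. Moreover, let $H$ be
$F$ or $\cD_\alpha F$, for $F\in L^2(\nu)$. Then $\cK H\equiv0$ implies $H=0$, because
the Laplace transform of $H(u)e^{-u^2/(2\eps)}$ is entire and vanishes on $\R$.

We have $\cK h_k(u)=(1-\eps)^{k/2}h_k(u/\sqrt{1-\eps})$, and Cram\'er's inequality
\cite{Ind61} states that $|h_k(u)|\le e^{u^2/4}$. Using $a\le(1+\eps/10)\theta$ for the
first bound below, and $B_k\le Q^{4/5}$ for the second, we get
\begin{equation}\label{eq-Kh}
\begin{aligned}
 |\cK h_k(a+z)|&\le e^{-\eps k/2}Q^{1/2+\eps}&&\text{for all }k,\\
 |\cK h_k(a+z)|&\le CQ^{2/5}&&\text{for }k\le4m .
\end{aligned}
\end{equation}
By \eqref{eq-Tk} and $e^{-\eps k_1/2}\le1/Q$, it follows that for every unit vector
$\alpha$,
\begin{equation}\label{eq-tail}
 \sum_{k>k_1}\big(|t^j_k|+|(\cL_\alpha t^j)_k|\big)\,|\cK h_k(a+z)|\le Q^{-1/4}.
\end{equation}
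Let $F_j^>:=F_j-F_j^<$.

For type $0$, \eqref{eq-Kh} and \eqref{eq-tail} give
$|\cK F_j^>(a+z)|\le k_1Q^{-\eps}+Q^{-1/4}$. Together with \eqref{eq-reg2}, this shows
that $\cK F_j(a+z)\to0$. By \eqref{eq-jensen}, $\cK F_j(a+z)-r_j$ is bounded, and hence
so are $r_j$ and $\|F_j(a+\cdot)\|_{L^2(\nu)}$. Every weak limit point $F$ satisfies
$\cK F\equiv0$, and is zero.

For type $1$, we note that $\cL_\alpha$ is the action on Hermite coefficients of the
operator $\alpha_0(u\partial_u-\partial_u^2-1)+\alpha_1\partial_u+\alpha_2\partial_u^2$.
The coefficients of $\cL_\alpha F_j^>$ vanish for $k<4m-2$. They are
$O(mQ^{-1/2+\eps})$ for $k=4m-2$ and $k=4m-1$, by \eqref{eq-reg1}, and at most
$Q^{-1/2-2\eps}$ on $J_0$. Thus \eqref{eq-Kh} and \eqref{eq-tail} give
\begin{equation*}
 |\cK\cL_\alpha F_j^>(a+z)|\le Q^{-\eps/2}.
\end{equation*}
In the variable $u-a$, the operator becomes $\cD_{\tilde\alpha}$, with
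$\tilde\alpha=(\alpha_0,\alpha_1+a\alpha_0,\alpha_2-\alpha_0)$ and
$|\tilde\alpha|\ge1/(C\theta)$. We divide by $|\tilde\alpha|$ and use \eqref{eq-reg2}, to
obtain $\cK\cD_{\tilde\alpha/|\tilde\alpha|}[F_j(a+\cdot)](z)\to0$ for every $z$. Along a
further subsequence, $\tilde\alpha/|\tilde\alpha|$ converges to a unit vector
$\alpha^*$. Then $\cK\cD_{\alpha^*}F\equiv0$, and so $\cD_{\alpha^*}F=0$.
\end{proof}

\subsection{Lower bound}\label{ssec-lower}
Suppose first that $s_*<\infty$. We define weakly closed subsets of $L^2(\nu)$ by
$\cF_0:=\{0\}$ and
\begin{equation*}
 \cF_1:=\{b\,(z+s')_+:\ b\in\R,\ s'\le s_*\},\qquad
 \cF_2:=\{F:\ F=0\text{ on }(-\infty,-s_*)\}.
\end{equation*}
If $s_*=-\infty$, all three are $\{0\}$. We say that an allocation $d$ \emph{describes}
$f$ if the following holds after $o(Q)$ clusters are discarded. Along any subsequence of
clusters $j(Q)$ with $\cC_j[f]$ bounded and $d_j$ constant, every weak limit of
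$F_j(a+\cdot)$ lies in $\cF_{d_j}$.

We apply Lemma \ref{lem-below} to all intervals with rational endpoints. By Markov's
inequality and a diagonal argument, the allocation $d\equiv2$ describes every measurable
$f$ with $\|f\|_\mu\le3$.

If $f$ is a network of width $n\le2Q$, then the allocation of Proposition
\ref{prop-alloc} also describes $f$. For $d_j=0$, this is part (1) of Lemma
\ref{lem-ode}. For $d_j=1$, a weak limit $F$ lies in $\cF_2$, and solves
$\cD_\alpha F=0$ with $\alpha\ne0$. If $\alpha_2\ne0$, or if $\alpha_2=\alpha_0=0$, this
linear equation has no singular point, and $F=0$ because it vanishes on a half-line.
Otherwise, the equation has the form $(z+s')F'=F$. Then $F$ is a multiple of $z+s'$ on
each side of $-s'$, and $F\in\cF_2$ forces $F\in\cF_1$.

The squared distance from a constant $r$ to the multiples of $(z+s')_+$ is
$r^2(1-G_1(s'))$, and $G_1$ increases strictly. Therefore,
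\begin{equation}\label{eq-dist}
 \dist(r,\cF_p)^2=r^2\big(1-G_p(s_*)\big),\qquad p=0,1,2,
\end{equation}
and for finite $s_*$, the unique closest point is $r\varphi_p(\cdot+s_*)$, with $\varphi_1$
taken at $s_*$. Let $d$ describe $f$. By \eqref{eq-jensen}, \eqref{eq-dist}, weak
compactness, and weak lower semicontinuity of the norm,
\begin{equation}\label{eq-Delta}
 \Delta_j:=\cC_j[f]^2-r_j^2\big(1-G_{d_j}(s)\big)\ge-o(1)
\end{equation}
uniformly over almost all $j$. As the $r_j$ are bounded, summation gives
$\cC[f]^2\ge\cE(c,d)-o(1)$. This proves that $\cC_n^2\ge\cE_n-o(1)$ for $n\le2Q$. It also
proves that $\cC_{\rm Bayes}^2\ge\cE_{2Q}-o(1)$, which covers $n>2Q$.

Finally, let $s_*=\infty$. Then $G_1,G_2\to1$, and we may assume that $n\le2Q$. Let $d$
be given by Proposition \ref{prop-alloc}. By part (1) of Lemma \ref{lem-ode} and
\eqref{eq-jensen}, we have $\cC_j[f]\ge\min\{r_j,2\}-o(1)$, uniformly over almost all $j$
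with $d_j=0$. The projection $\bar c$ of $c$ onto the unit ball satisfies
$|y_j-\bar c|\le\min\{r_j,2\}$. Hence $\cC[f]^2\ge\cE(\bar c,d)-o(1)$, and Theorem
\ref{thm-min} is proved.
\qed

\section{Proof of Theorem \ref{thm-structure}}\label{sec-prf-structure}

We keep the notation of Section \ref{sec-prf-min}, with $s_*$ finite and
$c=\E_\gamma f$. By Section \ref{ssec-lower}, some allocation $d$ with $|d|\le n$
describes $f$. We prove the conclusion for every such allocation.

By Theorem \ref{thm-min} and the hypothesis on $f$,
\begin{equation*}
 \sum_j\pi_j\Delta_j=\cC[f]^2-\cE(c,d)\le\cC[f]^2-\cE_n\le o(1).
\end{equation*}
All $\Delta_j$ are bounded below, so \eqref{eq-Delta} implies that
$\sum_j\pi_j|\Delta_j|\to0$. It follows that $\cE(c,d)\le\cE_n+o(1)$, that $\Delta_j\to0$
uniformly over almost all $j$, and that any set of $o(Q)$ clusters contributes $o(1)$ to
$\cC[f]^2$.

Expanding the square and using \eqref{eq-phi}, we find
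\begin{multline}\label{eq-stab}
 \E_j\big|f-c-(y_j-c)\,\varphi_{d_j}(\ip{v_j}x-\theta)\big|^2\\
 =\Delta_j+2r_j\int F_j(a+z)\big(1-\varphi_{d_j}(z+s)\big)\,d\nu(z).
\end{multline}
Take any sequence of clusters outside the exceptional sets. Along a subsequence,
$d_j=p$ is constant, $r_j\to r$, and $F_j(a+\cdot)\to F\in\cF_p$ weakly. Since
$\Delta_j\to0$, the limit $F$ attains the distance in \eqref{eq-dist}, and hence
$F=r\varphi_p(\cdot+s_*)$. By \eqref{eq-phi}, the integral in \eqref{eq-stab} tends to
zero. Together with \eqref{eq-local}, this shows that $\E_j|f-f_{c,d}|^2\to0$, uniformly
over almost all $j$. For the remaining clusters, we use
$\E_j|f-f_{c,d}|^2\le2\,\cC_j[f]^2+C$. Their total contribution is $o(1)$, and therefore
$\|f-f_{c,d}\|_\mu\to0$.
\qed

\section{Proof of Theorem \ref{thm-neurons}}\label{sec-prf-neurons}

Let $d_j:=\min\{n_j,2\}$. For each neuron $i$, the sum of $w_{ij}^2$ over any $p$ clusters
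is at most $1+p\kappa$. Since $2(1-\eta)^2>9/8$, no neuron is counted by two of the
$n_j$, and so $|d|\le n$. By Section \ref{sec-prf-structure}, it suffices to show that $d$
describes $f$.

We will prove that for every $\zeta>0$, there is $\eps\in(0,10^{-4}]$ for which all but
$\zeta Q+o(Q)$ clusters $j$ have type $d_j$. Every such $\eps$ is allowed in Section
\ref{sec-prf-min}, because $s$ is bounded. The argument of Section \ref{ssec-lower} then
places the weak limits in $\cF_{d_j}$ after $\zeta Q+o(Q)$ clusters are discarded. As the
weak topology is metrizable on bounded sets, a diagonal argument with $\zeta\to0$ shows
that $d$ describes $f$.

Choose $\varrho\in(0,\frac12)$, depending only on $C_1$, such that
$(2\varrho)^m\le Q^{-C_1-3}$. Let
\begin{equation*}
 I_j:=\{i:\ \varrho\le|w_{ij}|\le1-\eta\}.
\end{equation*}
Each neuron belongs to at most $2/\varrho^2$ of these sets. Hence
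$|I_j|\le B:=\lceil4/(\zeta\varrho^2)\rceil$ for all but $\zeta Q$ clusters. Put
$q:=\lfloor\eta m/(4B)\rfloor$, and fix $\eps$ so small that $2^{-q}\le Q^{-5\eps}$. Let
$j$ be a regular cluster with $|I_j|\le B$ and $n_j\le1$.

We remove the neurons of $I_j$ by a polynomial filter. For $i\in I_j$, let
\begin{equation*}
 \tilde w_i:=\frac{w_{ij}}{1-w_{ij}^2}\,(w_i-w_{ij}v_j).
\end{equation*}
Then $\tilde w_i\perp v_j$, $\ip{\tilde w_i}{w_i}=w_{ij}$, and
$|\tilde w_i|\le\eta^{-1/2}$. For $k\in J_1$ and $l:=k-m$, we define
\begin{equation*}
 p_l(w):=\ip{v_j}w^{\,l-q|I_j|}\prod_{i\in I_j}\big(\ip{v_j}w^q-\ip{\tilde w_i}w^q\big),
 \qquad
 X_k:=\sum_{i=1}^n\lambda^j_i\,\sigma_k(\beta_i)\,p_l(w_i).
\end{equation*}
When the product is expanded, its leading term contributes $t^j_k$ to $X_k$. Each other
term is the pairing of the symmetric tensor $S:=S_{k,l}(\lambda^j)$ with a product tensor
which has $q'$ factors $\tilde w_i$ and $l-q'$ factors $v_j$, where
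$q\le q'\le\eta m/4$. By symmetry, $|P_{j,U}S|^2\le\binom l{q'}^{-1}|S|^2$ if $|U|=q'$. The
term is therefore bounded by
\begin{equation*}
 \eta^{-q'/2}\binom l{q'}^{-1/2}|S|\le\Big(\frac{q'}{\eta l}\Big)^{q'/2}|S|\le2^{-q}|S| .
\end{equation*}
With \eqref{eq-reg1}, we obtain $|X_k-t^j_k|\le2^BQ^{-1/2-4\eps}$.

On the other hand, the neurons in $I_j$ do not contribute to $X_k$, because
$p_l(w_i)=0$. For those with $|w_{ij}|<\varrho$, we have
$|\lambda^j_i|\le Q^{C_1}\varrho^m$, since the rescaling of the inputs multiplies $A_i$ by
$\delta\le1$. Moreover, $|\sigma_k(\beta_i)|\le1$ because $\sigma$ is $1$-Lipschitz, and
$|p_l(w_i)|\le(2\eta^{-q/2})^B\le2^{B+m}$. Their total contribution is at most $1/Q$.

Thus, up to an error $O(Q^{-1/2-4\eps})$ in each entry, $t^j$ agrees on $J_1$ with the
contribution of the neurons for which $|w_{ij}|>1-\eta$. If $n_j=0$, then $j$ has type
$0$. If $n_j=1$, this contribution has the form $b\,\sigma_k(\beta_i)w_{ij}^k$, with $b$
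independent of $k$. By \eqref{eq-euler}, it is annihilated by $\cL_\alpha$ for the unit
vector $\alpha$ proportional to $(w_{ij}^2,\beta_iw_{ij},1)$. Hence $j$ has type $1$, and
Theorem \ref{thm-neurons} follows.
\qed

\end{document}
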